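\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\jobs}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{\textbf{Shared Processor Scheduling Beyond Antithetical Instances}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In shared processor scheduling of multiprocessor jobs, a job runs on its own processor and may at the same time buy capacity on several shared processors. The goal is to maximize the total weighted overlap. Dereniowski and Kubiak solved the problem in polynomial time for \emph{antithetical} instances, in which weights do not increase with processing times. We determine how far their result extends to \emph{$k$-antithetical} instances, whose jobs split into $k$ antithetical sets. When the processors and their costs are part of the input, the problem is NP-hard already for $k=2$. This holds even if the order by increasing processing times and the order by decreasing weights differ only by disjoint swaps of neighbors. When the number of distinct costs is bounded by a constant, the result extends by exactly one step: we give a polynomial-time algorithm for $k=2$, and we prove NP-hardness for $k=3$ with zero costs and any fixed number of shared processors, including one. Both hardness results are in the ordinary sense.
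\end{abstract}

\section{Introduction}

A subcontractor who serves several manufacturers has two reasons to take an order early. A short order is urgent, since its owner will soon finish it without help. An order of large weight is attractive, since it pays more per unit of work. If the shorter of any two orders is also the heavier one, then the two reasons agree, and the orders should be served from the shortest to the longest. Such instances are called \emph{antithetical}. Dereniowski and Kubiak~\cite{DK18} solve them in polynomial time for any number of shared processors with any costs.

When the two reasons disagree on a pair of jobs, the right decision depends on the rest of the schedule. Take one shared processor of cost zero, a job of size $8$ and weight $2$, and a job of size $10$ and weight $3$. Serving the shorter job first earns $17$, and serving the longer job first earns $18$. If other jobs keep the processor busy until time $6$, then the two payoffs become $6.5$ and $6$, and the decision is reversed.

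This paper asks how much disagreement an exact polynomial-time algorithm can tolerate. We show that the answer depends on the costs of the shared processors. With arbitrary costs, the problem is hard even if each job disagrees with only one other job. With a bounded number of distinct costs, any number of disagreeing pairs can be handled as long as no three jobs disagree pairwise, and allowing such triples makes the problem hard.

\subsection{Related Work}

Vairaktarakis and Aydinliyim~\cite{VA07} solve the non-preemptive problem with one shared processor and equal weights by sorting the jobs by processing times. Hezarkhani and Kubiak~\cite{HK15} observe that preemption does not help in that case. Dereniowski and Kubiak~\cite{DK17} extend the sorting rule to antithetical instances, and give a $\frac12$-approximation for general weights.

The model considered here, with multiprocessor jobs and processor costs, is due to Dereniowski and Kubiak~\cite{DK18}. They prove that some optimal schedule is synchronized, solve antithetical instances by linear programming, and give a $\bigl(\frac12+\frac1{4(m+1)}\bigr)$-approximation for $m$ shared processors. Both \cite{DK17} and \cite{DK18} leave the complexity of the problem open, even for $m=1$. We know of no published hardness result for it, and of no published polynomial-time algorithm for a class that extends the antithetical instances.

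The variant in which each job may use only one of many shared processors is strongly NP-hard~\cite{DK16}. That result concerns the assignment of jobs to processors and does not cover multiprocessor jobs. We do borrow tools from~\cite{DK16}. Our prices generalize its discounted sums of weights, and we use its symmetry between processing times and weights under reversal of the job order.

Our reductions make the objective function equal to a \emph{half-product}. These quadratic functions of binary variables were studied by Kubiak~\cite{K95} and by Badics and Boros~\cite{BB98}, and the way they encode \textsc{Subset Sum} is standard. The new part is to obtain them from nearly antithetical instances. Our algorithm bounds the number of breakpoints of a value function by showing that optimal solutions change monotonically with a parameter. This idea is familiar from Topkis~\cite{T78} and from Gallo, Grigoriadis and Tarjan~\cite{GGT89}. Finally, sequencing jobs on shared processors composes affine maps. Kubo, Makino and Sakamoto~\cite{KMS24} study general ordering problems of this type and prove hardness for triangular $3\times3$ matrices. The matrices that come from jobs are of a much more restricted form.

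\subsection{Problem Formulation}

An instance consists of a set $\jobs$ of $n$ jobs and of shared processors $\cM_1,\ldots,\cM_m$. Job $j$ has a processing time $p_j>0$, a weight $w_j\ge0$ and its own private processor. The shared processors have costs $0\le c_1\le\cdots\le c_m$, which are listed one by one in the input. All numbers are rational and written in binary.

In a schedule, job $j$ occupies its private processor in an interval $(0,C_j)$. The remaining $p_j-C_j$ units of $j$ are executed in finitely many pieces on shared processors, all within $(0,C_j)$. A shared processor executes one job at a time, but a job may use several shared processors at once. Each unit of $j$ executed on $\cM_i$ earns $w_j-c_i$. The sum of all earnings is the \emph{total weighted overlap}, which is to be maximized. We write $\bar c_k=c_1+\cdots+c_k$.

A \emph{synchronized} schedule is given by a sequence $j_1,\ldots,j_k$ of distinct jobs and by \emph{widths} $m\ge m_1\ge\cdots\ge m_k\ge1$ for which the times
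\begin{equation}\label{eq:times}
t_0=0,\qquad t_i=\frac{m_it_{i-1}+p_{j_i}}{m_i+1}
\end{equation}
are non-decreasing. Job $j_i$ uses $\cM_1,\ldots,\cM_{m_i}$ in $(t_{i-1},t_i)$ and has $C_{j_i}=t_i$. The other jobs use no shared processor. A job with $t_{i-1}=t_i$ can be dropped from the sequence, so we may assume that the times increase strictly.

\begin{theorem}[{\cite[Theorem 1.1]{DK18}}]\label{thm:sync}
Every instance has an optimal schedule that is synchronized.
\end{theorem}

A set of jobs is \emph{antithetical} if $p_j\le p_{j'}$ implies $w_j\ge w_{j'}$ for all its jobs $j,j'$. Two jobs \emph{conflict} if they do not form an antithetical set. An instance is \emph{$k$-antithetical} if $\jobs$ can be partitioned into at most $k$ antithetical sets.

\subsection{Outline}

Our first result shows that the algorithm of~\cite{DK18} for antithetical instances cannot be extended even to isolated pairs of conflicting jobs, unless $\mathrm P=\mathrm{NP}$.

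\begin{theorem}\label{thm:pairs}
When the shared processors and their costs are part of the input, the problem is NP-hard for instances with $n$ even, $m=O(n^2)$, and
\[p_1<p_2<\cdots<p_n,\qquad w_2>w_1>w_4>w_3>\cdots>w_n>w_{n-1}.\]
These instances are $2$-antithetical, and each job conflicts with exactly one other job.
\end{theorem}

The reduction uses many distinct costs. Our second result shows that this is unavoidable, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:two}
For each fixed $D\ge1$, the $2$-antithetical instances with at most $D$ distinct costs can be solved in polynomial time, with $O(m+n^{5D})$ arithmetic operations.
\end{theorem}

The third result shows that the number $2$ in Theorem~\ref{thm:two} cannot be increased.

\begin{theorem}\label{thm:three}
For each fixed $m\ge1$, the problem is NP-hard for $3$-antithetical instances with $m$ shared processors of cost zero.
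\end{theorem}

The three theorems give the following classification of $k$-antithetical instances. Its first row also holds for each fixed $m$.
\begin{center}
\begin{tabular}{l|ccc}
 & $k=1$ & $k=2$ & $k\ge3$\\\hline
bounded number of distinct costs & polynomial \cite{DK18} & polynomial & NP-hard\\
arbitrary costs & polynomial \cite{DK18} & NP-hard & NP-hard
\end{tabular}
\end{center}

Section~\ref{sec:prices} introduces prices, which bound the value of each job order. Section~\ref{sec:switches} defines a \emph{switch}, a small instance with two optimal orders that affect the rest of a schedule in the same way. It shows that slightly perturbed switches encode \textsc{Subset Sum}. Section~\ref{sec:hard} constructs two kinds of switches and proves Theorems~\ref{thm:pairs} and~\ref{thm:three}. Section~\ref{sec:algorithm} gives the dynamic program of Theorem~\ref{thm:two}. Its running time rests on a monotonicity property, which we prove in Section~\ref{sec:structure}.

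\section{Admissible Orders and Prices}\label{sec:prices}

Write $j\prec j'$ if $p_j<p_{j'}$ and $w_j>w_{j'}$. An order $\pi$ of all jobs is \emph{admissible} if $j$ precedes $j'$ whenever $j\prec j'$. A schedule is \emph{$\pi$-compatible} if the times $C_j$ are non-decreasing along $\pi$.

\begin{lemma}\label{lem:order}
If $j\prec j'$, then $C_j\le C_{j'}$ in every optimal schedule. Hence every optimal schedule is compatible with an admissible order.
\end{lemma}
\begin{proof}
Suppose that $C_j>C_{j'}$. Job $j'$ has $p_{j'}-C_{j'}>p_j-C_{j'}>0$ units on shared processors, all before time $C_{j'}$. Give $p_j-C_{j'}$ of these units to $j$, give all former pieces of $j$ to $j'$, and exchange the two completion times. The new schedule is feasible and uses the shared processors at the same times as before. Its value is larger by $(C_j-C_{j'})(w_j-w_{j'})>0$, a contradiction. For the second claim, sort the jobs by $C_j$ and break ties by $p_j$.
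\end{proof}

Consider an order $\pi=(1,\ldots,n)$. Put $b_n=0$, and for $j=n,\ldots,1$ put
\begin{equation}\label{eq:prices}
\lambda_j=\max\Bigl\{0,\ \max_{1\le k\le m}\frac{kw_j-\bar c_k-b_j}{k+1}\Bigr\},\qquad b_{j-1}=b_j+\lambda_j .
\end{equation}
We call $b_j$ the \emph{price} after job $j$, and we define $U(\pi)=\sum_j\lambda_jp_j$ and $B(\pi)=b_0$. The order is \emph{regular} if each $\lambda_j$ is positive and is attained by a unique width $k=m_j$, and the times~\eqref{eq:times} for these widths increase strictly. We also use the functions
\[\varphi(u)=\sum_{i=1}^m\max\{0,u-c_i\}=\max_{0\le k\le m}(ku-\bar c_k),\qquad \psi(u)=u+\varphi(u).\]

\begin{lemma}\label{lem:bound}
Every $\pi$-compatible schedule has value at most $U(\pi)$. If $\pi$ is regular, then some schedule has value $U(\pi)$.
\end{lemma}
\begin{proof}
Let $u_j=w_j-\lambda_j$. By~\eqref{eq:prices}, $ku_j-\bar c_k\le b_{j-1}$ for $0\le k\le m$, so $\varphi(u_j)\le b_{j-1}$. Split the earning $w_j-c_i$ into $\lambda_j$ and $u_j-c_i$. In the interval $(C_{l-1},C_l)$, where $C_0=0$, only jobs $j\ge l$ are executed. There the second parts accumulate at a rate of at most $\varphi(\max_{j\ge l}u_j)\le b_{l-1}$. The value of the schedule is therefore at most
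\[\sum_j\lambda_j(p_j-C_j)+\sum_l b_{l-1}(C_l-C_{l-1})=\sum_j\lambda_jp_j .\]
If $\pi$ is regular, execute $j$ on the $m_j$ cheapest processors in $(t_{j-1},t_j)$. It earns
\[(t_j-t_{j-1})\bigl((m_j+1)\lambda_j+b_j\bigr)=\lambda_jp_j+b_jt_j-b_{j-1}t_{j-1},\]
and these amounts add up to $U(\pi)$.
\end{proof}

For a regular order put
\[\kappa(\pi)=\prod_j\frac{m_j}{m_j+1},\qquad T(\pi)=t_n=\sum_j\frac{p_j}{m_j+1}\prod_{l>j}\frac{m_l}{m_l+1}.\]
With the widths held fixed, the recursion~\eqref{eq:prices} is affine, and $b_{j-1}$ depends on $b_j$ with the coefficient $m_j/(m_j+1)$. This gives the following.

\begin{observation}\label{obs:shift}
If the widths are held fixed and $b_n=0$ is replaced by $b_n=z$, then $b_0$ becomes $B(\pi)+\kappa(\pi)z$ and $\sum_j\lambda_jp_j$ becomes $U(\pi)-T(\pi)z$.\qed
\end{observation}

The next observation lets us specify a solution of~\eqref{eq:prices} by the numbers $u_j$, which we call \emph{levels}.

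\begin{observation}\label{obs:levels}
Let $u_1>\cdots>u_n>c_1$ be different from all costs. Suppose that $\psi(u_n)=w_n$ and $\psi(u_j)=w_j+\varphi(u_{j+1})$ for $j<n$. Then $\lambda_j=w_j-u_j>0$ and $b_{j-1}=\varphi(u_j)$, and the unique width that attains $\lambda_j$ is the number of costs below $u_j$.
\end{observation}
\begin{proof}
Use induction from $j=n$ downwards. The number $\lambda=w_j-u_j=\varphi(u_j)-b_j$ is positive, and
\[kw_j-\bar c_k-b_j=(ku_j-\bar c_k)-b_j+k\lambda\le(k+1)\lambda.\]
Equality holds exactly when $ku_j-\bar c_k=\varphi(u_j)$.
\end{proof}

\section{A Reduction Based on Switches}\label{sec:switches}

Consider an instance with at most six jobs, positive weights and $c_1=0$, together with two admissible regular orders $\pi^0$ and $\pi^1$. For a quantity $f$ that depends on the order, write $\Delta f=f(\pi^1)-f(\pi^0)$. With the widths of both orders held fixed, $\Delta B$ is affine in the weights, while $\Delta T$ and $\Delta U$ are linear in the processing times. We do not distinguish between orders that differ only by exchanging identical jobs. The instance is a \emph{switch} if:
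\begin{enumerate}[label={\normalfont(S\arabic*)}]
\item\label{S1} $\Delta T=\Delta B=\Delta\kappa=\Delta U=0$;
\item\label{S2} $U(\pi)<U(\pi^0)$ for each admissible order $\pi\notin\{\pi^0,\pi^1\}$;
\item\label{S3} $\Delta B$ has a non-zero derivative with respect to some weight, and $(\Delta T,\Delta U)$ has a non-singular Jacobian with respect to some two processing times. None of these three parameters belongs to a job that is identical to another job.
\end{enumerate}

\begin{lemma}\label{lem:reduction}
Suppose that switches $Q_1,\ldots,Q_N$ can be constructed in time polynomial in $N$, where $Q_k$ has $d_k$ shared processors, exactly $a_k$ of them have cost zero, and $d_{k+1}\le a_k$ for $k<N$. Then \textsc{Subset Sum} with $N$ numbers reduces in polynomial time to instances with $d_1$ shared processors whose jobs form blocks $\jobs_1,\ldots,\jobs_N$ such that:
\begin{enumerate}[label={\normalfont(\roman*)},nosep]
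\item $j\prec j'$ whenever $j\in\jobs_k$, $j'\in\jobs_l$ and $k<l$;
\item $\jobs_k$ has one job for each job of $Q_k$, strict inequalities between processing times and between weights are preserved, and identical jobs stay identical;
\item if $a_k=d_k=m$ for all $k$, then all costs are zero.
\end{enumerate}
\end{lemma}
\begin{proof}
The NP-complete problem \textsc{Subset Sum}~\cite{GJ79} asks, for positive integers $e_1,\ldots,e_N$ and $E$, whether $\sum_ke_kx_k=E$ for some $x\in\{0,1\}^N$. We use a large integer $\Lambda$. In this proof $O(\cdot)$ hides factors that are independent of $\Lambda$ and bounded by $2^{\mathrm{poly}}$, where poly stands for a polynomial in the input length. All strict inequalities in the switches, and the non-zero numbers in~\ref{S3}, have margins of at least $2^{-\mathrm{poly}}$. Hence some $\Lambda=2^{\mathrm{poly}}$ is large enough for all steps below.

\emph{Scaling.} Obtain $Q_k'$ from $Q_k$ by multiplying the processing times by $\Lambda^k$, and the weights and costs by $\Lambda^{-k}$. This leaves $U$ and the widths unchanged. We say that a quantity is given in \emph{local units} if this scaling is undone.

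The block $\jobs_k$ consists of the jobs of $Q'_k$. The costs of the new instance are as follows. The first $a_N$ processors cost zero. For $a_k<i\le d_k$, processor $\cM_i$ costs the same as in $Q'_k$. For $k<N$ and $d_{k+1}<i\le a_k$, it costs $\Gamma\Lambda^{-k-1}$, where $\Gamma$ is one more than the largest weight or cost in $Q_1,\ldots,Q_N$. These costs are non-decreasing in $i$. Let $o_k=O(\Lambda^{-k-1})$ be the total cost of the first $a_k$ processors.

\emph{Adjustment.} We now change three parameters of each $Q'_k$, and thus of $\jobs_k$. Let $T_k,B_k,U_k,\kappa_k$ denote the values for $\pi^0$ in the adjusted $Q'_k$, and let $\bar\kappa_k=\kappa_1\cdots\kappa_k$, with $\bar\kappa_0=1$. Put $\varepsilon=\Lambda^{-N-1}$ and
\begin{gather*}
z_N=0,\quad z_{k-1}=B_k+\kappa_kz_k+o_{k-1}-o_k,\qquad \tau_1=0,\quad \tau_{k+1}=T_k+\kappa_k\tau_k,\\
\alpha_k=\varepsilon\bar\kappa_ke_k,\qquad \beta_k=\frac{2\varepsilon e_k}{\bar\kappa_{k-1}},\qquad \gamma_k=\alpha_kz_k+\beta_k\tau_k+\varepsilon^2(2Ee_k-e_k^2).
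\end{gather*}
First, in each $Q'_k$ change the weight named in~\ref{S3} so that $\Delta B=\beta_k$. In local units the change is $O(1/\Lambda)$. This determines all $z_k=O(\Lambda^{-k-1})$, and it changes $\Delta U$ and the Jacobian in~\ref{S3} by $O(1/\Lambda)$ in local units.

Next, for $k=1,\ldots,N$ change the two processing times named in~\ref{S3} so that $\Delta T=\alpha_k$ and $\Delta U=\gamma_k$. This is a non-singular linear system. The number $\tau_k$ is already known at this point, and it is at most the largest processing time in the earlier blocks. Thus $\tau_k=O(\Lambda^{k-1})$ and $\gamma_k=O(1/\Lambda)$, and the changes are again $O(1/\Lambda)$ in local units. Properties (i)--(iii) follow. All numbers come from affine recurrences with $O(N)$ steps and coefficients of polynomial length, so the construction takes polynomial time.

\emph{The relevant orders.} Let $\pi$ list the blocks one after another, with $\jobs_k$ in an order $\pi_k$ that is admissible for $Q_k$. Every admissible order of the new instance has this form. We compare~\eqref{eq:prices} on $\jobs_k$ with~\eqref{eq:prices} for $\pi_k$ in $Q_k$, in local units.

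A processor with index above $d_k$ costs more than any weight in $\jobs_k$, so no width above $d_k$ attains a positive maximum. For the other widths, the weights and the sums of costs differ from those in $Q_k$ by $O(1/\Lambda)$. Since $\lambda_j\le w_j$ for all jobs, the price after the block is $O(1/\Lambda)$. Hence all quotients in~\eqref{eq:prices} for these widths differ from those in $Q_k$ by $O(1/\Lambda)$, and
\begin{equation}\label{eq:approx}
U(\pi)=\sum_kU^{Q_k}(\pi_k)+O(1/\Lambda),
\end{equation}
where $U^{Q_k}$ is computed in the original switch.

For $x\in\{0,1\}^N$ let $\pi(x)$ be the order with $\pi_k=\pi^{x_k}$ for all $k$. By the same comparison, its numbers $\lambda_j$ are positive and are attained by the same unique widths as in the switches. Each block starts at time $O(1/\Lambda)$ in its local units, so the times increase strictly. Thus $\pi(x)$ is regular. By~\ref{S2} and~\eqref{eq:approx}, every other admissible order has a smaller value of $U$ than $\pi(0)$. Lemmas~\ref{lem:order} and~\ref{lem:bound} now show that the optimum equals $\max_xU(\pi(x))$.

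\emph{The exact value.} All widths in $Q_k$ are at least $a_k$, since $(iw-b)/(i+1)$ increases with $i$ for $w>0$ and $b\ge0$. For widths between $a_k$ and $d_k$, the sums of costs in the new instance exceed those in $Q'_k$ by exactly $o_k$. Therefore the prices along block $\jobs_k$ of $\pi(x)$, each increased by $o_k$, obey the recursion of $Q'_k$. Let $z_k(x)$ be $o_k$ plus the price after this block. By Observation~\ref{obs:shift}, the block contributes
\[U_k+\gamma_kx_k-(T_k+\alpha_kx_k)z_k(x)\]
to $U(\pi(x))$, and $z_{k-1}(x)=B_k+\beta_kx_k+\kappa_kz_k(x)+o_{k-1}-o_k$. Solving the recurrences gives
\[z_k(x)=z_k+\sum_{l>k}\frac{\bar\kappa_{l-1}}{\bar\kappa_k}\beta_lx_l,\qquad \tau_l=\sum_{k<l}\frac{\bar\kappa_{l-1}}{\bar\kappa_k}T_k .\]
Consequently,
\begin{align*}
U(\pi(x))-U(\pi(0))&=\sum_k(\gamma_k-\alpha_kz_k-\beta_k\tau_k)x_k-2\varepsilon^2\sum_{k<l}e_ke_lx_kx_l\\
&=\varepsilon^2E^2-\varepsilon^2\Bigl(E-\sum_ke_kx_k\Bigr)^2 .
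\end{align*}
The optimum is at least $U(\pi(0))+\varepsilon^2E^2$ if and only if the \textsc{Subset Sum} instance has a solution.
\end{proof}

\section{Hard Instances}\label{sec:hard}

\subsection{A Switch with Two Conflicting Pairs}

The first switch consists of two pairs of jobs. Reversing either pair is profitable, but reversing both cancels the gain. A reversal also lowers the width of one job. To obtain $\Delta\kappa=0$ we need widths that satisfy a multiplicative identity. For an integer $s\ge3$ let
\[K_1=2s^2-s-1,\qquad K_2=2s^2-2,\qquad K_3=2s^2-1,\qquad K_4=2s^2+s-1,\]
and put $r_i=1/(K_i+1)$ and $q_i=1-r_i$. Since $q_1=\frac{(2s+1)(s-1)}{s(2s-1)}$ and $q_4=\frac{(2s-1)(s+1)}{s(2s+1)}$, we have
\begin{equation}\label{eq:identity}
q_1q_4=1-\frac1{s^2}=q_2q_3 .
\end{equation}

\begin{lemma}\label{lem:switch1}
For each $s\ge3$ one can construct, in time polynomial in $s$, a switch with $K_4$ shared processors, $K_1$ of them of cost zero, and four jobs with $p_1<p_2<p_3<p_4$ and $w_2>w_1>w_4>w_3$.
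\end{lemma}
\begin{proof}
\emph{The instance.} Define
\begin{gather*}
\delta=2q_2(K_2-K_1)+K_1K_2r_4^2,\qquad P=10\delta,\qquad A=r_3r_4\bigl((K_4-K_3)q_4P-1\bigr),\\
G=q_4^2P-\frac A2,\qquad G'=\frac{G+2-r_4}{\delta}.
\end{gather*}
For $s\ge3$ we have $\delta>3$, $0<A<r_3P\le P/18$ and $q_4^2>0.9$. Hence $G>8\delta$ and $8<G'<G-1$. The processing times are
\[(p_1,p_2,p_3,p_4)=(P,\ P+1,\ P+2,\ P+2+\delta).\]
Next define
\begin{gather*}
u_3=\frac{(K_2+1)G'}{K_1},\qquad \theta_1=u_3+\frac12,\qquad u_4=u_3+\frac1{q_2},\qquad v=u_4+G',\qquad \bar v=v-\frac1{K_2},\\
\theta_2=v+1,\qquad u_1=\theta_2+\frac{(K_4+1)G-K_2-1}{K_3},\qquad \theta_3=u_1+\frac12,\qquad u_2=u_1+q_4 .
\end{gather*}
These numbers satisfy
\[0<u_3<\theta_1<u_4<\bar v<v<\theta_2<u_1<u_1+r_3<\theta_3<u_2 .\]
Take $K_1$ processors of cost zero and $K_{i+1}-K_i$ processors of cost $\theta_i$, for $i=1,2,3$. The slopes of $\varphi$ on the four intervals into which $\theta_1,\theta_2,\theta_3$ cut $(0,\infty)$ are $K_1,\ldots,K_4$. Therefore
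\begin{equation}\label{eq:phi}
\varphi(u_3)=(K_2+1)G',\qquad \varphi(v)-\varphi(\bar v)=1,\qquad \varphi(u_1)-\varphi(\bar v)=(K_4+1)G .
\end{equation}
The weights are
\[w_1=\psi(u_1)-\varphi(\bar v),\qquad w_2=\psi(u_2)-\varphi(\bar v),\qquad w_3=\psi(u_3),\qquad w_4=\psi(u_4).\]
Clearly $w_2>w_1$ and $w_4>w_3>0$. Moreover, $w_4<u_4+(K_2+1)(G'+1)<u_1+(K_4+1)G=w_1$.

\emph{The levels.} There are four admissible orders. We claim that their levels and widths, listed by position, are as follows.
\[
\begin{array}{c|cccc|c}
\text{order}&\multicolumn{4}{c|}{\text{levels}}&\text{widths}\\\hline
1234&u_2+G-q_4r_4&u_2&\bar v&u_4&K_4,K_4,K_2,K_2\\
2134&u_2+G&u_1&\bar v&u_4&K_4,K_3,K_2,K_2\\
1243&u_2+G&u_2+r_4&v&u_3&K_4,K_4,K_2,K_1\\
2143&u_2+G+q_3r_4&u_1+r_3&v&u_3&K_4,K_3,K_2,K_1
\end{array}
\]
Each row of levels is decreasing, so it suffices to check the equations of Observation~\ref{obs:levels}. For the fourth position they are the definitions of $w_3$ and $w_4$. For the third position, \eqref{eq:phi} gives
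\[\psi(v)=\psi(u_4)+(K_2+1)G'=w_4+\varphi(u_3),\qquad \psi(\bar v)=\psi(v)-(u_4-u_3)=w_3+\varphi(u_4).\]
In the first two rows, the equations for the second position are the definitions of $w_2$ and $w_1$. For the first position they are
\[\psi(u_2+G)=w_2+\varphi(u_1),\qquad \psi(u_2+G-q_4r_4)=\psi(u_2+G)-(u_2-u_1)=w_1+\varphi(u_2),\]
again by~\eqref{eq:phi}. In the last two rows the price after the second position is larger by $1$ than in the first two. If the second job has width $K_i$, this raises its level by $r_i$, the price before it by $q_i$, and the first level by $q_ir_4$. The claim follows. Every job starts by time $3r_1p_4\le p_4/5<P$, so all four orders are regular. Put $\pi^1=2134$ and $\pi^0=1243$.

\emph{Conditions \ref{S1} and \ref{S2}.} The value $U$ equals $\sum_jp_jw_j$ minus the sum of the products of processing times and levels. Comparing rows of the table gives
\begin{align*}
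U(2134)-U(1234)&=P(G+q_4^2)-(P+1)G=A/2,\\
U(1243)-U(1234)&=(P+2-\delta G')-\bigl(q_4r_4P+r_4(P+1)\bigr)=q_4^2P-G=A/2,\\
U(2143)-U(2134)&=(P+2-\delta G')-\bigl(q_3r_4(P+1)+r_3P\bigr)=-A/2 .
\end{align*}
The last line holds because its second bracket exceeds that of the line above by $q_4(q_4-q_3)P-r_3r_4=A$. This proves~\ref{S2} and $\Delta U=0$. The orders $\pi^0$ and $\pi^1$ have the same first level, so $\Delta B=0$. By~\eqref{eq:identity}, $\kappa(\pi^1)=q_4q_3q_2^2=q_4^2q_2q_1=\kappa(\pi^0)$.

The coefficients of the linear form $T$ add up to $1-\kappa$, so those of $\Delta T$ add up to zero. In $\Delta T$, the coefficient of $p_2$ is $r_4q_2(q_2q_3-q_1)=-r_4^2q_1q_2$, and the coefficient of $p_4$ is $r_1r_2$. The coefficients of $p_3$ and $p_4$ add up to $q_1q_2-q_2^2=-q_2(K_2-K_1)r_1r_2$. Hence
\[\Delta T=r_1r_2\bigl(-K_1K_2r_4^2-2q_2(K_2-K_1)+\delta\bigr)=0 .\]

\emph{Condition \ref{S3}.} We have $\partial\Delta B/\partial w_2=q_4-q_4^2\ne0$. By the table, $\partial\Delta U/\partial p_2=r_4-G$ and $\partial\Delta U/\partial p_4=G'$. The Jacobian of $(\Delta T,\Delta U)$ with respect to $(p_2,p_4)$ thus has determinant
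\[r_1r_2\bigl(G-r_4-K_1K_2r_4^2G'\bigr)>r_1r_2(G-1-G')>0 .\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $Q_k$ be the switch of Lemma~\ref{lem:switch1} for $s=N+3-k$. Then $d_{k+1}=2s^2-3s\le2s^2-s-1=a_k$. Lemma~\ref{lem:reduction} gives instances with $4N$ jobs and $O(N^2)$ shared processors. By (i) and (ii) in that lemma, their processing times and weights are ordered as required.
\end{proof}

\subsection{A Switch with Zero Costs}

The second switch has two optimal orders that are mirror images of each other under the symmetry of~\cite{DK16}.

\begin{lemma}\label{lem:switch2}
For each $m\ge1$ there is a switch with $m$ shared processors of cost zero and jobs $x,y,1,2,3,4$, in which jobs $2$ and $3$ are identical and $1\prec2\prec4$.
\end{lemma}
\begin{proof}
Let $r=1/(m+1)$ and $q=1-r$. For a large rational $P$ and a small rational $\nu\ge0$ put
\[\xi=\frac{r\bigl(q^2+\nu(1-q^4)\bigr)}{1-q^5}\in(0,1),\]
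and take the following jobs.
\[
\begin{array}{c|cccccc}
j&x&y&1&2&3&4\\\hline
p_j&P-1&P+\xi&P-\nu&P&P&P+\nu\\
w_j&P-1&P+\xi&P+\nu&P&P&P-\nu
\end{array}
\]
Put $\pi^1=(y,1,x,2,3,4)$ and $\pi^0=(1,2,3,x,4,y)$.

Let $P$ be so large that $(1-q^5)(P+1)<P-1$. With all widths equal to $m$, each job in any order starts before $P-1$, and the price after it is below $m(P-1)$. Since $(kw-b)/(k+1)$ increases with $k$, every order is regular with all widths equal to $m$. With the jobs indexed by position,
\begin{equation}\label{eq:equalcost}
T=r\sum_iq^{6-i}p_i,\qquad b_i=\sum_{l>i}q^{l-i}w_l,\qquad U=q\sum_ip_iw_i-r\sum_{i<l}q^{l-i}p_iw_l .
\end{equation}

\emph{Condition \ref{S1}.} Clearly $\Delta\kappa=0$. By~\eqref{eq:equalcost} and the choice of $\xi$,
\[\Delta T=r\bigl(-(1-q^5)\xi+rq^2+r\nu(1-q^4)\bigr)=0 .\]
Reversing $\pi^1$ and exchanging processing times with weights gives $\pi^0$. By~\eqref{eq:equalcost} this implies $\Delta U=0$, $B(\pi^1)=mT(\pi^0)$ and $B(\pi^0)=mT(\pi^1)$. Thus $\Delta B=0$.

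\emph{Condition \ref{S2}.} For small $\nu>0$ the admissible orders are those that contain $1,2,3,4$ in this order. Each is determined by the position $i$ of $y$ and the position $l$ of $x$. At $\nu=0$, formula~\eqref{eq:equalcost} gives
\[U=\mathrm{const}-rP(\xi R_i-R_l)+r\xi q^{|i-l|},\qquad\text{where } R_i=\sum_{1\le h\le 6,\ h\ne i}q^{|i-h|}.\]
We have $R_1=R_6<R_2=R_5<R_3=R_4$. For large $P$, a maximum therefore requires $i\in\{1,6\}$ and $l\in\{3,4\}$. The last term then selects exactly $(i,l)=(1,3)$ and $(i,l)=(6,4)$, which are $\pi^1$ and $\pi^0$. Fix such a $P$. By continuity, \ref{S2} holds for all sufficiently small $\nu>0$.

\emph{Condition \ref{S3}.} We have $\partial\Delta B/\partial w_y=q-q^6\ne0$. We use the processing times of jobs $1$ and $4$. Recall that $\partial U/\partial p_j=\lambda_j$, which equals $qw_j$ minus $r$ times the price after $j$. At $\nu=0$ the Jacobian is
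\[\begin{pmatrix}r^2q^4&r^2\\ r\bigl(q^5(P+\xi)+q-q^3\bigr)&rq(P+\xi)\end{pmatrix}.\]
Its determinant is $-r^3(q-q^3)\ne0$, so it stays non-singular for small $\nu>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Apply Lemma~\ref{lem:reduction} to $N$ copies of the switch of Lemma~\ref{lem:switch2}, which is a fixed instance for fixed $m$. All costs are zero. The copies of $x$ form one antithetical set, the copies of $y$ form a second, and the remaining jobs form a third.
\end{proof}

\section{An Algorithm for $2$-Antithetical Instances}\label{sec:algorithm}

Say that $j'$ \emph{dominates} $j$ if $p_j\le p_{j'}$ and $w_j<w_{j'}$. This relation is transitive, and two jobs conflict exactly when one dominates the other. Let $Y$ be the set of undominated jobs and let $X=\jobs\setminus Y$. The set $Y$ is antithetical. A conflict inside $X$ would give three pairwise conflicting jobs. Hence the instance is $2$-antithetical if and only if $X$ is antithetical, and we assume this from now on. We regard $X$ and $Y$ as lists sorted by processing times.

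An instance is \emph{generic} if its processing times are distinct and its weights are distinct. An arbitrarily small perturbation makes our instance generic and turns both lists into chains under $\prec$. Let $M_1<\cdots<M_D=m$, where $M_s$ is the number of processors whose cost is one of the $s$ smallest cost values, and let $M_0=0$.

\begin{lemma}\label{lem:lists}
There is an optimal synchronized schedule with strictly increasing times whose sequence agrees with both lists and whose widths belong to $\{M_1,\ldots,M_D\}$.
\end{lemma}
\begin{proof}
If both lists are chains under $\prec$, then agreement follows from Theorem~\ref{thm:sync} and Lemma~\ref{lem:order}. In general, take perturbed instances of this kind that converge to the given one. Some sequence, with some fixed widths, is optimal for infinitely many of them. In the limit it defines a synchronized schedule. This schedule is optimal, because an optimal sequence of the given instance with strictly increasing times stays feasible under small perturbations. Drop the jobs with empty intervals.

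Now let a job $j$ start at $t$ and have width $z$ with $M_{s-1}<z<M_s$. Allow $z$ to be real, by using one processor for only a part of the interval of $j$. This interval has length $\ell=(p_j-t)/(z+1)$. The earnings of $j$ equal $\ell$ times an affine function of $z$. Since $(z+1)\ell$ is constant, they are affine in $\ell$. All later times are also affine in $\ell$, and so is the value of the schedule. Small changes of $z$ in both directions are feasible, so by optimality the value does not depend on $\ell$. Raise $z$ to $M_s$. The later jobs then start earlier, so their intervals stay non-empty. After this is done for all jobs, the widths are again non-increasing.
\end{proof}

\subsection{Sequences of Constant Width}

Fix a width $\mu$, and let $r=1/(\mu+1)$ and $q=1-r$. On the $\mu$ cheapest processors, job $j$ earns at the \emph{rate} $v_j=\mu w_j-\bar c_\mu$. Rates are ordered in the same way as weights, and below we treat them as the given data. For a sequence $\sigma=(j_1,\ldots,j_k)$ of distinct jobs, a start time $t$ and a final price $b$, define times, prices and a value by
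\[t_0=t,\quad t_i=qt_{i-1}+rp_{j_i},\qquad b_k=b,\quad b_{i-1}=qb_i+rv_{j_i},\]
\[F(\sigma;t,b)=\sum_{i=1}^kv_{j_i}(t_i-t_{i-1})-bt_k .\]
Thus each of the $k+1$ \emph{places} before, between and after the jobs has a time and a price. Write $T(\sigma;t)=t_k$ and $B(\sigma;b)=b_0$. Both are strictly increasing in their second argument. The following facts come directly from the definitions.
\begin{enumerate}[label={\normalfont(F\arabic*)}]
\item\label{F1} $F$ is affine in $t$ with slope $-B(\sigma;b)$, and affine in $b$ with slope $-T(\sigma;t)$.
\item\label{F2} Let $\sigma=\sigma_1\rho\sigma_2$, with time $t^*$ before $\rho$ and price $b^*$ after $\rho$. By~\ref{F1} for $\sigma_2$, replacing $\rho$ by $\rho'$ changes $F$ by $F(\rho';t^*,b^*)-F(\rho;t^*,b^*)$. In particular, inserting a job $j$ at a place with time $t^*$ and price $b^*$ changes $F$ by $r(p_j-t^*)(v_j-b^*)$.
\item\label{F3} Replacing adjacent jobs $(x,y)$ by $(y,x)$ lowers the time after them by $r^2(p_y-p_x)$ and raises the price before them by $r^2(v_y-v_x)$.
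\end{enumerate}

A sequence is \emph{feasible} for $t$ if each $p_j$ exceeds the time before $j$. Equivalently, the times increase strictly, and then $p_j$ also exceeds the time after $j$. A sequence is \emph{profitable} for $b$ if each $v_j$ exceeds the price after $j$. Equivalently, the prices decrease strictly, and then $v_j$ also exceeds the price before $j$. Both properties survive the deletion of jobs and a decrease of $t$ or $b$.

Let $H(t,b)$ be the maximum of $F(\sigma;t,b)$ over all sequences feasible for $t$, including the empty one. A sequence is \emph{optimal} for $(t,b)$ if it attains $H(t,b)$ and is both feasible and profitable.

\begin{lemma}\label{lem:H}
\begin{enumerate}[label={\normalfont(\roman*)},nosep]
\item An optimal sequence exists, and $H(\cdot,b)$ is convex and piecewise linear.
\item Let $\sigma_1\rho\sigma_2$ be optimal, with time $t^*$ before $\rho$ and price $b^*$ after $\rho$. Let $\rho'$ share no job with $\sigma_1\sigma_2$. If $\rho'$ is feasible for $t^*$ or profitable for $b^*$, then $F(\rho';t^*,b^*)\le F(\rho;t^*,b^*)$.
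\item If $j$ is missing from an optimal sequence, then no place of that sequence has both time below $p_j$ and price below $v_j$.
\item If $j\prec j'$ both occur in an optimal sequence, then $j$ comes first. Moreover, $H(t,b)$ is attained by a feasible sequence that agrees with both lists.
\end{enumerate}
\end{lemma}
\begin{proof}
We first claim that $F(\sigma;t,b)\le H(t,b)$ whenever $\sigma$ consists of a prefix feasible for $t$ followed by a suffix profitable for $b$. Indeed, as long as the suffix has a job $j$ with $p_j$ at most the time before $j$, delete this job. By~\ref{F2} the value does not decrease, and the suffix stays profitable. The process ends with a feasible sequence.

The claim and~\ref{F2} give (ii). Part (iii) is the case of (ii) in which $\rho$ is empty and $\rho'=(j)$. For (i), take a shortest feasible sequence that attains $H(t,b)$. It is profitable, since otherwise \ref{F2} allows us to delete a job. Together with the claim, this shows that $H(t,b)$ is the maximum of $F(\sigma;t,b)$ over the sequences profitable for $b$. This finite set does not depend on $t$, which proves (i).

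For (iv), note that $F(\sigma;t,b)+bt=\sum_i(v_{j_i}-b)(t_i-t_{i-1})$, and that optimal sequences use only jobs with $p_j>t$ and $v_j>b$. Give these jobs processing times $p_j-t$ and weights $(v_j-b)/\mu$, and take $\mu$ shared processors of cost zero. Feasible sequences of these jobs are exactly the synchronized schedules of width $\mu$ with strictly increasing times, and the value of such a schedule is $F+bt$. Now Lemma~\ref{lem:lists} with $D=1$ gives the second statement. It also shows that optimal sequences are optimal schedules, so Lemma~\ref{lem:order} gives the first.
\end{proof}

The following bound is the key to the algorithm. We prove it in Section~\ref{sec:structure}.

\begin{lemma}\label{lem:pieces}
For a $2$-antithetical set of at most $n$ jobs, any width $\mu$ and any $b$, the function $H(\cdot,b)$ has $O(n^3)$ linear pieces.
\end{lemma}

\subsection{The Dynamic Program}

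\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\jobs(i,k)$ be the set of jobs that remain after removing the first $i$ jobs of $X$ and the first $k$ jobs of $Y$. Consider the sequences from $\jobs(i,k)$ that agree with both lists, with non-increasing widths from $\{M_1,\ldots,M_s\}$. Let $V_s(i,k;t)$ be their largest total earnings when they are run as in~\eqref{eq:times}, but from $t_0=t$, and the times must increase strictly. Put $V_0=0$. By Lemma~\ref{lem:lists} the optimum is $V_D(0,0;0)$.

Let $x$ and $y$ be the first remaining jobs of the two lists, and let $q$, $r$ and the rates refer to the width $M_s$. Then $V_s(i,k;t)$ is the maximum of the following terms, where terms that refer to an exhausted list are omitted:
\begin{gather*}
V_{s-1}(i,k;t),\qquad V_s(i+1,k;t),\qquad V_s(i,k+1;t),\\
rv_x(p_x-t)+V_s(i+1,k;\,qt+rp_x)\quad\text{if } t<p_x,\\
rv_y(p_y-t)+V_s(i,k+1;\,qt+rp_y)\quad\text{if } t<p_y .
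\end{gather*}
We compute each $V_s(i,k;\cdot)$ as a sorted list of linear pieces. One step of the recurrence takes a number of operations linear in the lengths of the lists involved.

We claim that $V_s(i,k;\cdot)$ is convex and has $O(n^{5s-2})$ pieces for $s\ge1$. For $s=1$ it equals $H(\cdot,0)$ for the set $\jobs(i,k)$ by Lemma~\ref{lem:H}(iv), so the claim follows from Lemmas~\ref{lem:H}(i) and~\ref{lem:pieces}. For $s>1$, split a sequence into its jobs of width $M_s$ and the rest. By induction, $V_{s-1}(i',k';\cdot)$ is the maximum of the affine functions $t\mapsto a-bt$ that define its pieces. Hence, again by Lemma~\ref{lem:H}(iv),
\[V_s(i,k;t)=\max_{i'\ge i,\ k'\ge k}\ \max_{(a,b)}\ \bigl(a+H_{i'k'}(t,b)\bigr).\]
Here $(a,b)$ ranges over the pieces of $V_{s-1}(i',k';\cdot)$, and $H_{i'k'}$ is the function $H$ for the width $M_s$ and the jobs $\jobs(i,k)\setminus\jobs(i',k')$. The right-hand side is a maximum of $O(n^2)\cdot O(n^{5s-7})\cdot O(n^3)$ affine functions of $t$, which proves the claim.

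There are $O(n^2)$ functions for each $s$. Including the sums $\bar c_{M_s}$, we need $O(m+n^{5D})$ operations. Every affine function that occurs gives the earnings of one sequence with fixed widths, so all coefficients and breakpoints have polynomial length. An optimal schedule is found by following the recurrence from $V_D(0,0;0)$.
\end{proof}

\section{Structure of Optimal Sequences}\label{sec:structure}

This section proves Lemma~\ref{lem:pieces}. We show that, as the start time grows, the jobs of $X$ can only move forward relative to the jobs of $Y$. The main difficulty is that jobs of $X$ may also leave the sequence and return to it.

Until the final proof we assume that the set of jobs is generic and $2$-antithetical, all rates are positive, the final price is $0$, and all start times are below $\min_jp_j$. The sets $X$ and $Y$ are defined by domination, as in Section~\ref{sec:algorithm}. Both are chains under $\prec$, and we write $Y=\{y_1\prec\cdots\prec y_h\}$.

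\begin{lemma}\label{lem:allY}
Every optimal sequence contains all jobs of $Y$.
\end{lemma}
\begin{proof}
Suppose that $y\in Y$ is missing. Since $y$ is undominated, $v_j>v_y$ implies $j\prec y$, and $p_j>p_y$ implies $y\prec j$. By Lemma~\ref{lem:H}(iv), all jobs of the first kind precede all jobs of the second kind. So there is a place preceded only by jobs with $p_j<p_y$ and followed only by jobs with $v_j<v_y$. Its time is below $p_y$ and its price is below $v_y$, contrary to Lemma~\ref{lem:H}(iii).
\end{proof}

The jobs of $Y$ thus divide an optimal sequence into \emph{gaps} $0,\ldots,h$. Let $\tau_k$ be the time at the beginning of gap $k$, and let $\beta_k$ be the price at its end. For a job $x\in X$ in the sequence, let $g(x)$ be its gap, that is, the number of jobs of $Y$ before $x$.

\begin{lemma}\label{lem:present}
If $x\in X$ lies in gap $k$ of an optimal sequence, then $\tau_k<p_x$ and $\beta_k<v_x$. Conversely, if these two inequalities hold for some $k$, then $x$ occurs in the sequence.
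\end{lemma}
\begin{proof}
The first claim holds because times increase and prices decrease. For the second, suppose that $x$ is missing, and consider the place in gap $k$ where $x$ fits according to $\prec$. Its time is a convex combination of $\tau_k$ and processing times below $p_x$. Its price is a convex combination of $\beta_k$ and rates below $v_x$. This contradicts Lemma~\ref{lem:H}(iii).
\end{proof}

\subsection{Monotonicity}

\begin{lemma}\label{lem:monotone}
Let $t<t'$, and let $\sigma$ and $\sigma'$ be optimal for $(t,0)$ and $(t',0)$. Mark the quantities of $\sigma'$ by primes. Then $\tau_k\le\tau'_k$ and $\beta_k\ge\beta'_k$ for all $k$, and $g(x)\ge g'(x)$ for each $x\in X$ that occurs in both sequences.
\end{lemma}
\begin{proof}
Write $\sigma=\rho_1\cdots\rho_N$ and $\sigma'=\rho'_1\cdots\rho'_N$, where single parts may be empty, so that the job sets $\rho_i\cup\rho'_i$ are non-empty and pairwise disjoint. Choose $N$ as large as possible. We call the $N+1$ boundaries of the parts \emph{cuts}. A part, or a suffix that begins at a cut, can be replaced by its counterpart without repeating a job. We first prove:
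\begin{equation}\label{eq:cut}
\text{at a cut where $\sigma$ has a smaller time than $\sigma'$, its price is at least that of $\sigma'$.}
\end{equation}
Let $u<u'$ be the two times and let $\omega,\omega'$ be the two suffixes. Both suffixes are profitable. By Lemma~\ref{lem:H}(ii), $F(\omega;u,0)\ge F(\omega';u,0)$ and $F(\omega';u',0)\ge F(\omega;u',0)$. Adding these and using~\ref{F1} gives $(u'-u)\bigl(B(\omega;0)-B(\omega';0)\bigr)\ge0$, which is~\eqref{eq:cut}.

We now show by induction that $\sigma$ has a strictly smaller time than $\sigma'$ at every cut, and we verify the claims of the lemma along the way. Consider a pair $(\rho,\rho')$ of parts with start times $u<u'$.

Suppose first that the pair contains a single job $j$. If $j$ is in both parts, or only in $\rho'$, then the inequality clearly holds at the next cut. Let $j$ be only in $\rho$. The price before $j$ in $\sigma$ is below $v_j$. By~\eqref{eq:cut}, so is the price of $\sigma'$ at this cut. Lemma~\ref{lem:H}(iii) gives $u'\ge p_j$, and the time after $j$ in $\sigma$ is below $p_j$. So the inequality holds at the next cut in this case too. If $j\in Y$, then the time after $j$ and the price before $j$ are taken at cuts, and they compare as claimed. If $j\in X$ is in both parts, then $g(j)=g'(j)$.

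From now on the pair contains at least two jobs.

\medskip\noindent\emph{Step 1: the shape of the pair.}
Call a job \emph{common} if it lies in both parts. All jobs of $Y$ in the pair are common. By the maximality of $N$, both parts begin and end with common jobs, and there are at least two common jobs. For the same reason, the first $i$ common jobs of $\rho$ and of $\rho'$ form different sets whenever $i$ is positive and less than the number of common jobs. Both parts agree with the chains $X$ and $Y$, so these two sets contain different numbers of jobs of $X$. The difference changes by at most one when $i$ grows by one, and hence has a constant sign.

Denote by $S$ the part that is ahead in jobs of $X$, and by $L$ the other part. Let $x_1\prec\cdots\prec x_e$ be the common jobs of $X$. Let $g_S(x)$ and $g_L(x)$ count the jobs of $Y$ before $x$ in $S$ and in $L$. Then $S$ begins with $x_1$, while $L$ begins with a job of $Y$ and ends with $x_e$. Moreover,
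\begin{equation}\label{eq:ahead}
g_S(x_{i+1})<g_L(x_i)\qquad\text{for } i<e .
\end{equation}
Indeed, the first $i+g_L(x_i)$ common jobs of $L$ include exactly $i$ jobs of $X$, so those of $S$ include at least $i+1$.

\medskip\noindent\emph{Step 2: completing the parts to the same set of jobs.}
Obtain $S^+$ from $S$ by inserting each $x\in L\setminus S$ directly before the first job $x^+\in S\cap X$ with $x\prec x^+$. Such a job exists because $x\prec x_e$. Obtain $L^+$ from $L$ by inserting each $x\in S\setminus L$ directly after the last job $x^-\in L\cap X$ with $x^-\prec x$. Such a job exists because $x_1\prec x$. Jobs inserted at the same place are ordered by $\prec$. The new sequences need not be feasible or profitable.

For each $x\in X$ in the pair we have $g_{S^+}(x)\le g_{L^+}(x)$. If $x\preceq x_1$, then the left side is zero. If $x\succeq x_e$, then the right side is the largest possible. If $x_i\preceq x\preceq x_{i+1}$, then the inequality follows from~\eqref{eq:ahead}. It is strict for $x_1$. Thus $L^+$ arises from $S^+$ by one or more exchanges of adjacent jobs $(x,y)\to(y,x)$, where $x\in X$ precedes $y\in Y$ in $S^+$ and follows it in $L^+$.

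In every such pair $y$ dominates $x$. To see this, note that $x$ or $x^+$ precedes $y$ in $S$, which excludes $y\prec x$ by Lemma~\ref{lem:H}(iv). Likewise $x$ or $x^-$ follows $y$ in $L$, which excludes $x\prec y$. Since $y$ is undominated, we get $p_x<p_y$ and $v_x<v_y$. By~\ref{F3},
\begin{equation}\label{eq:plus}
T(L^+;a)<T(S^+;a)\quad\text{and}\quad B(L^+;b)>B(S^+;b)\qquad\text{for all } a,b .
\end{equation}

Let $t_S$ be the time before $S$ and $b_S$ the price after $S$ in the optimal sequence that contains $S$. Define $t_L$ and $b_L$ in the same way. At the place of $S$ where $x$ is inserted, the price is below $v_{x^+}<v_x$. By Lemma~\ref{lem:H}(iii), the time there is at least $p_x$. At the place of $L$ where $x$ is inserted, the time is below $p_{x^-}<p_x$, so the price there is at least $v_x$.

Inserting jobs whose processing times are at most the original times at their places cannot raise the time at any place. This follows by induction along the sequence. The same holds with the inequalities reversed, and for rates and prices. Since times are increasing in the start time and prices are increasing in the final price, we obtain
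\begin{align}
T(S^+;a)&\le T(S;a)\quad\text{for } a\ge t_S,& B(S^+;b)&\ge B(S;b)\quad\text{for } b\le b_S,\label{eq:S}\\
T(L^+;a)&\ge T(L;a)\quad\text{for } a\le t_L,& B(L^+;b)&\le B(L;b)\quad\text{for } b\ge b_L.\label{eq:L}
\end{align}

\medskip\noindent\emph{Step 3: $L$ belongs to $\sigma$.}
Suppose instead that $S=\rho$, so that $t_S<t_L$. By \eqref{eq:S}, \eqref{eq:cut}, \eqref{eq:L} and~\eqref{eq:plus},
\[B(S^+;b_S)\ge B(S;b_S)\ge B(L;b_L)\ge B(L^+;b_L)>B(S^+;b_L).\]
Hence $b_S>b_L$. Therefore $L$ is feasible for $t_S$, and $S$ is profitable for $b_L$. Put $\Phi(a,b)=F(S;a,b)-F(L;a,b)$. Lemma~\ref{lem:H}(ii) gives $\Phi(t_S,b_S)\ge0\ge\Phi(t_L,b_L)$. On the other hand, by~\ref{F1},
\begin{align*}
\Phi(t_L,b_S)-\Phi(t_S,b_S)&=(t_L-t_S)\bigl(B(L;b_S)-B(S;b_S)\bigr),\\
\Phi(t_L,b_L)-\Phi(t_L,b_S)&=(b_S-b_L)\bigl(T(S;t_L)-T(L;t_L)\bigr).
\end{align*}
All inequalities in \eqref{eq:plus}--\eqref{eq:L} apply at $a=t_L$ and $b=b_S$, and they show that both right-hand sides are positive. This is a contradiction.

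\medskip\noindent\emph{Step 4: conclusion.}
We now have $L=\rho$, $S=\rho'$ and $t_L<t_S$. Step~2 gives $g(x)\ge g'(x)$ for the common jobs of $X$. Moreover,
\[T(L;t_L)\le T(L^+;t_L)<T(S^+;t_S)\le T(S;t_S).\]
This is the required inequality at the next cut, and then \eqref{eq:cut} gives $b_L\ge b_S$.

It remains to compare times and prices at a job $y\in Y$ of the pair. Let $L^\circ$ be the prefix of $L^+$ that ends with $y$, and let $S^\circ$ be the subsequence of $S^+$ on the same jobs. Then $S^\circ$ also ends with $y$, and $L^\circ$ arises from $S^\circ$ by exchanges as in Step~2. Furthermore, $S^\circ$ arises from the prefix of $S$ that ends with $y$ by insertions as in Step~2 and by deletions. Since $S$ is feasible, the deletions do not raise any time either. Thus
\[\text{time after $y$ in $\sigma$}\ \le\ T(L^\circ;t_L)\ \le\ T(S^\circ;t_S)\ \le\ \text{time after $y$ in $\sigma'$}.\]
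Similarly, let $S^\bullet$ be the suffix of $S^+$ that begins with $y$, and let $L^\bullet$ be the subsequence of $L^+$ on the same jobs. Then $L^\bullet$ arises from $S^\bullet$ by exchanges as in Step~2. It also arises from the suffix of $L$ that begins with $y$ by insertions as in Step~2 and by deletions. Since $L$ is profitable, neither operation raises any price. Thus
\[\text{price before $y$ in $\sigma'$}\ \le\ B(S^\bullet;b_S)\ \le\ B(L^\bullet;b_L)\ \le\ \text{price before $y$ in $\sigma$}.\]
Together with $\tau_0<\tau_0'$ and $\beta_h=\beta'_h=0$, this proves the lemma.
\end{proof}

\subsection{Counting the Pieces}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
We start under the assumptions of this section. Choose an optimal sequence $\sigma_t$ for each $t<\min_jp_j$. Fix $x\in X$ and a gap $k$. Suppose that $t^1<t^2<t^3$ and that $x$ lies in gap $k$ of both $\sigma_{t^1}$ and $\sigma_{t^3}$. Marking the quantities of the three sequences by superscripts, we get from Lemmas~\ref{lem:monotone} and~\ref{lem:present} that
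\[\tau_k^2\le\tau_k^3<p_x\qquad\text{and}\qquad\beta_k^2\le\beta_k^1<v_x .\]
So $x$ occurs in $\sigma_{t^2}$ by Lemma~\ref{lem:present}, and it lies in gap $k$ by Lemma~\ref{lem:monotone}. The start times for which $x$ lies in gap $k$ therefore form an interval. There are $O(n^2)$ pairs $(x,k)$, and $\sigma_t$ is determined by the intervals that contain $t$. Hence there are $O(n^2)$ different sequences $\sigma_t$, and $H(\cdot,0)$ has $O(n^2)$ pieces below $\min_jp_j$.

We now remove the assumptions. The processing times cut the real line into at most $n+1$ intervals. Within each of them, the jobs with $p_j\le t$ occur in no feasible sequence and can be discarded. The remaining set is $2$-antithetical, so the bound above applies to it. This gives $O(n^3)$ pieces in total.

For a final price $b$, subtract $b$ from all rates and discard the jobs whose rates are no longer positive. As in the proof of Lemma~\ref{lem:H}(iv), $H(t,b)+bt$ is the function $H(t,0)$ of the resulting jobs.

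Finally, a set that is not generic is a limit of generic $2$-antithetical sets. For each of these, $H(\cdot,b)$ is the maximum of $F(\sigma;\cdot,b)$ over a family of $O(n^3)$ sequences. Passing to a subsequence, we may assume that the family is always the same. The value $H(t,b)$ is a maximum over the feasible sequences, which do not depend on the rates. It is also a maximum over the profitable sequences, which do not depend on the processing times. Since each $F$ is a polynomial, $H(t,b)$ is locally Lipschitz in each of the two groups of parameters, uniformly in the other, and hence continuous. The same family of sequences therefore represents $H(\cdot,b)$ in the limit.
\end{proof}

\section{Conclusions and Open Problems}

Unless $\mathrm P=\mathrm{NP}$, the largest $k$ for which $k$-antithetical instances can be solved in polynomial time is $1$ for arbitrary costs, and $2$ for a bounded number of distinct costs. The proofs explain the difference. At a constant width, moving a longer and heavier job ahead of its neighbor always makes the pair finish earlier. With several costs, the same move can push the lighter job onto fewer processors and make the pair finish later, as it does in Lemma~\ref{lem:switch1}.

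Two questions remain open. The exponent in Theorem~\ref{thm:two} grows with the number $D$ of distinct costs, and we do not know whether $2$-antithetical instances are fixed-parameter tractable with respect to $D$. Our reductions use exponentially large numbers, and we do not know whether the problem is strongly NP-hard for $k$-antithetical instances with some fixed $k$.

\end{document}
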